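# Hubs, One Dimension at a Time: Monotone Growth of Spatial Centrality and Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high-dimensional data, a few points tend to appear in many nearest-neighbor lists. The standard explanation is a theorem of Radovanović, Nanopoulos and Ivanović. For normal data, it says that the advantage in expected distance of one central point over another grows from dimension $d$ to $d+2$, once $d$ exceeds an unspecified threshold. We prove that the advantage grows from $d$ to $d+1$ in every dimension in which it is defined, and we determine exactly which pairs of positions have this property. We then prove eventual growth for every coordinate distribution with a bounded density and finite moments. Finally, we pass from distances to hubness itself. For a large normal sample of size $n$, the variance and the skewness of the distribution of $k$-occurrences increase strictly with each added dimension beyond a constant multiple of $\log n$.

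**Keywords:** nearest neighbors, curse of dimensionality, hubness, noncentral Chi distribution, Wishart distribution

## 1. Introduction

Among the effects grouped under the curse of dimensionality, *hubness* concerns how unevenly points are chosen as neighbors. Every point chooses $k$ nearest neighbors, so a point is chosen $k$ times on average. In high dimensions, however, the number $N_k$ of times it is chosen has a long right tail.

Radovanović et al. (2010) traced this effect to the position of points relative to the data mean. They considered two points whose norms lie $c_1$ and $c_2$ standard deviations from the expected norm, where $c_1<c_2\le0$, and compared their expected distances to a standard normal vector. Their Theorem 1 states that the difference is positive, and is larger in dimension $d+2$ than in dimension $d$, for all $d$ beyond some $d_0$. Three further statements were left to empirical evidence or future work: that $d_0$ is small (their footnote 18), that other distributions behave similarly (their Section 4.2), and that the growth carries over to the skewness of $N_k$ in finite dimensions (their Section 5.2).

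This paper proves a theorem on each of the three. Section 2 reviews earlier results and Section 3 fixes the setting. Section 4.1 removes $d_0$, reduces the step from two to one, and replaces the condition $c_1,c_2\le0$ by the necessary and sufficient condition $c_1+c_2\le0$. Section 4.2 treats general coordinate distributions, and Section 4.3 states the monotonicity of the skewness. Section 5 contains the proofs and discusses the scope of the results, and Section 6 concludes.

## 2. Related Work

Newman et al. (1983) and Newman and Rinott (1985) proved that the variance of $N_1$ diverges for broad classes of i.i.d. coordinates when first $d$, and then the sample size, tends to infinity. Angiulli (2018) derived a closed-form description of $k$-occurrences from high-dimensional normal approximations of distances. For normal data with $d/\log n$ converging to a positive constant, Chen (2026) obtained the growth exponent of the second moment of $N_1$ from large deviations of a $3\times3$ Gram matrix. This is the closest work to our Theorem 3, whose proof also uses large deviations of Gram matrices. These results describe limits or orders of magnitude, and do not compare consecutive dimensions.

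The theorem of Radovanović et al. (2010) has analogues for inner-product similarity (Suzuki et al., 2013) and for squared Euclidean distance (Shigeto et al., 2015). In the latter case, linearity of expectation gives a difference exactly proportional to $\sqrt d$. For the distance itself the difference is bounded and its increments are $O(d^{-3/2})$, so their sign is a finer question. The original argument uses approximations whose errors are shown only to tend to zero. Our proofs do not rely on it.

Several of our tools are classical. Lemma 5(a) is a bound of Wallis type, based on an approximation that goes back to Frame (1949). Lemma 7 combines Fourier inversion for conditional expectations (Bartlett, 1938) with the usual proof of the Edgeworth expansion (Petrov, 1975). Expressing a derivative through pivotal events, as in Lemma 10, is an idea familiar from percolation (Russo, 1981).

## 3. Measuring Centrality and Hubness

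Let $\mathbf X,\mathbf Y$ be independent vectors in $\mathbb R^d$ with i.i.d. coordinates from a distribution $\mathcal F$ that has a density, mean 0 and variance 1. Denote the mean and standard deviation of the Euclidean norm $\|\mathbf X\|$ by $\mu_d$ and $\sigma_d$, and put

$$M_d(\lambda)=\mathrm E\big(\|\mathbf X-\mathbf Y\|\ \big|\ \|\mathbf Y\|=\lambda\big).$$

The conditional law is obtained by restricting the density of $\mathbf Y$ to the sphere of radius $\lambda$ and normalizing, and $M_d(0)=\mu_d$. For offsets $c_1<c_2$, define the *centrality gap*

$$\Delta_d=M_d(\mu_d+c_2\sigma_d)-M_d(\mu_d+c_1\sigma_d).$$

For normal data, $M_d(\lambda)$ is the mean of the noncentral Chi distribution, and $\Delta_d$ is the quantity studied by Radovanović et al. (2010). It is defined precisely when $\mu_d+c_1\sigma_d\ge0$, in which case we call $d$ *admissible*.

Given independent copies $\mathbf x_0,\dots,\mathbf x_n$ of $\mathbf X$, let $N_k$ count the points among $\mathbf x_1,\dots,\mathbf x_n$ that have $\mathbf x_0$ as one of their $k$ nearest neighbors. By symmetry, $\mathrm EN_k=k$. We measure hubness by the variance and the skewness

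$$V_{n,k}(d)=\mathrm E(N_k-k)^2,\qquad S_{n,k}(d)=\frac{\mathrm E(N_k-k)^3}{V_{n,k}(d)^{3/2}}.$$

## 4. The Growth of Hubness

This section states the three results, beginning with distances and ending with $k$-occurrences.

### 4.1 Centrality in Normal Data

**Theorem 1** *Let $\mathcal F$ be standard normal and $c_1<c_2$. If $d$ is admissible, then $\Delta_d>0$ and $d+1$ is admissible. Moreover, $\Delta_d\to(c_2-c_1)/2$, and:*

*(a) if $c_1+c_2\le0$, then $\Delta_{d+1}>\Delta_d$ for every admissible $d\ge1$;*

*(b) if $c_1+c_2>0$, then $\Delta_{d+1}<\Delta_d$ for all sufficiently large $d$.*

Thus only the midpoint of the two radii needs to lie at or below the expected norm. For the example $c_1=-2$, $c_2=0$ of Radovanović et al. (2010), the gap is defined from $d=3$ onward and increases at every step toward 1.

### 4.2 Centrality in Other Distributions

For $\xi\sim\mathcal F$, write

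$$m=\mathrm E\xi^3,\qquad \tau=\mathrm E(\xi^2-1)^2,\qquad \kappa=\mathrm E(\xi^2-1)^3,\qquad \beta=\frac{\kappa-2m^2}{4\tau}-\frac{15\tau}{32}+\frac18 .$$

**Theorem 2** *Suppose that $\mathcal F$ has a bounded density and finite moments of all orders. Put $b=\beta+\tau(c_1^2+c_1c_2+c_2^2)/32$. Then $\Delta_d$ is defined for large $d$ and, uniformly for bounded offsets $c_1<c_2$,*

$$\Delta_d=\sqrt{\frac\tau8}\,(c_2-c_1)\left(1+\frac{\sqrt\tau\,(c_1+c_2)}{8\sqrt d}-\frac bd\right)+O(d^{-3/2}),\tag{1}$$

$$\Delta_{d+1}-\Delta_d=\sqrt{\frac\tau8}\,(c_2-c_1)\left(-\frac{\sqrt\tau\,(c_1+c_2)}{16\,d^{3/2}}+\frac b{d^2}+O(d^{-5/2})\right)+O(d^{-4}).\tag{2}$$

*In particular, $\Delta_d$ is eventually strictly increasing if $c_1+c_2<0$, and eventually strictly decreasing if $c_1+c_2>0$.*

Neither symmetry nor unimodality is required.

### 4.3 The Skewness of $k$-Occurrences

The centrality gap compares average distances, whereas nearest neighbors are determined by the smallest ones. The next theorem shows that $k$-occurrences also respond monotonically to dimension.

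**Theorem 3** *Let $\mathcal F$ be standard normal and fix $k\ge1$. There exist $n_0$ and $C$, depending only on $k$, such that for every $n\ge n_0$ and every $d\ge C\log n$,*

$$V_{n,k}(d+1)>V_{n,k}(d)\qquad\text{and}\qquad S_{n,k}(d+1)>S_{n,k}(d)>0.$$

*More precisely, whenever $n\to\infty$ and $d/\log n\to\infty$,*

$$\log\frac{V_{n,k}(d+1)}{V_{n,k}(d)}\sim\frac{13\sqrt3}{72}\Big(\frac{\log n}d\Big)^{3/2},\qquad 
\log\frac{S_{n,k}(d+1)}{S_{n,k}(d)}\sim\frac{359\sqrt3}{6000}\Big(\frac{\log n}d\Big)^{3/2}.\tag{3}$$

No upper bound on $d$ in terms of $n$ is imposed.

## 5. Proofs and Discussion

Sections 5.1–5.3 prove the theorems in order, and auxiliary notation is local to each section. The only dependence between them is that Theorem 1(b) and the limit in Theorem 1 are taken from Theorem 2.

### 5.1 Proof of Theorem 1

We write the gap as an integral of a rescaled slope of $M_d$. The slope is concave (Section 5.1.1), the relative spread of the norm decreases with $d$ (Section 5.1.2), and the rescaled slope increases with $d$ (Section 5.1.3). Section 5.1.4 combines these facts. The standard normal density and distribution function are denoted by $\phi$ and $\Phi$.

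#### 5.1.1 The Slope of the Noncentral Chi Mean

**Lemma 4** *For $d\ge1$ and $\lambda>0$,*

$$M_d'(\lambda)=2\int_0^\lambda\big(1-s^2/\lambda^2\big)^{(d-1)/2}\phi(s)\,ds.\tag{4}$$

*The function $M_d'$ is smooth, increasing and concave on $[0,\infty)$.*

**Proof** For $\|\mathbf x\|=\lambda$, combine the identities

$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-ty}}{t^{3/2}}\,dt,\qquad 
\mathrm Ee^{-t\|\mathbf X-\mathbf x\|^2}=(1+2t)^{-d/2}e^{-\lambda^2t/(1+2t)}.$$

Differentiating in $\lambda$ and substituting $u=2t/(1+2t)$ gives

$$M_d'(\lambda)=\frac\lambda{\sqrt{2\pi}}\int_0^1u^{-1/2}(1-u)^{(d-1)/2}e^{-\lambda^2u/2}\,du,$$

which becomes Equation 4 with $u=s^2/\lambda^2$. Let $T\in[0,1]$ satisfy $\mathrm P(T>t)=(1-t^2)^{(d-1)/2}$ for $0\le t<1$. Then $M_d'(\lambda)=\mathrm E(2\Phi(\lambda T)-1)$, and the remaining claims follow. ∎

#### 5.1.2 Moments of the Chi Distribution

From $\mu_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ we have $\mu_d\mu_{d+1}=d$ and $\mu_d^2/d\to1$. Also $\sigma_d^2=d-\mu_d^2$. The first four values of $\mu_d^2$ are $2/\pi$, $\pi/2$, $8/\pi$ and $9\pi/8$.

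**Lemma 5** *(a) $\mu_d^4<d^2-d+\frac12$ for $d\ge1$.*

*(b) The ratio $v_d=\sigma_d/\mu_d$ is strictly decreasing for $d\ge1$.*

*(c) $\sigma_d^2/\sigma_{d+1}^2<1-3/(16d^2)$ for $d\ge4$.*

**Proof** (a) We have $\mu_{d+2}/\mu_d=(d+1)/d$ and

$$(d+1)^4\big(d^2-d+\tfrac12\big)-d^4\big(d^2+3d+\tfrac52\big)=d+\tfrac12>0.$$

So $\mu_d^4/(d^2-d+\frac12)$ increases strictly when $d$ is replaced by $d+2$. Its limit is 1.

(b) Since $1+v_d^2=d/\mu_d^2$, part (a) gives

$$\frac{1+v_{d+1}^2}{1+v_d^2}=\frac{(d+1)\mu_d^4}{d^3}<1-\frac{d-1}{2d^3}\le1.$$

(c) Put $h_d=1-2\sigma_d^2=2\mu_d^2-(2d-1)$. Part (a) reads $(2d-1+h_d)^2<(2d-1)^2+1$, so $h_d<1/(4d-2)$. For $d\ge4$, part (a) in dimension $d+1$ yields

$$\mu_d^4>\frac{d^4}{d^2+d+\frac12}>\Big(\frac{4d^2-3d+1}{4d-1}\Big)^2,$$

where the last inequality reduces to $d^3-\frac72d^2+2d-\frac12>0$. Hence $h_d>1/(4d-1)$, and

$$\frac{\sigma_d^2}{\sigma_{d+1}^2}=\frac{1-h_d}{1-h_{d+1}}<\frac{4d-2}{4d-1}\cdot\frac{4d+2}{4d+1}=1-\frac3{16d^2-1}.\qquad∎$$

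#### 5.1.3 Comparing Consecutive Dimensions

**Lemma 6** *Let $g_d(y)=\sigma_dM_d'(y\mu_d)$. Then $g_{d+1}(y)>g_d(y)$ for all $d\ge1$ and $y>0$.*

**Proof** Define $u_d(s)=\sigma_d(1-s^2/\mu_d^2)^{(d-1)/2}$ for $0\le s<\mu_d$, and $u_d(s)=0$ otherwise. Equation 4 and integration by parts give

$$g_d(y)=2y\int_0^\infty u_d(s)\phi(ys)\,ds=2y^3\int_0^\infty x\,\phi(yx)\int_0^xu_d(s)\,ds\,dx.$$

As $u_d$ vanishes beyond $\mu_d$, it suffices to show that

$$\int_0^x(u_{d+1}-u_d)\,ds>0\qquad\text{for }0<x\le\mu_d.\tag{5}$$

Put $t=s^2/\mu_d^2$ and $a=\mu_d^2/\mu_{d+1}^2=\mu_d^4/d^2$. For $0\le t<1$ we then have $u_d=\sigma_d(1-t)^{(d-1)/2}$ and $u_{d+1}=\sigma_{d+1}(1-at)^{d/2}$.

*The case $d\ge3$.* Let $\varepsilon=1/(2d)$. By Lemma 5(a), $a<(d-1+\varepsilon)/d$, so

$$1-at\ge\frac1d(1-\varepsilon)+\frac{d-1}d\Big(1+\frac\varepsilon{d-1}\Big)(1-t).$$

The inequality of arithmetic and geometric means gives

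$$(1-at)^d\ge D_d\,(1-t)^{d-1},\qquad D_d=(1-\varepsilon)\Big(1+\frac\varepsilon{d-1}\Big)^{d-1}.$$

For $d\ge4$, Lemma 5(c) implies

$$D_d\ge(1-\varepsilon)\Big(1+\frac\varepsilon3\Big)^3=1-\varepsilon^2\Big(\frac23+\frac{8\varepsilon+\varepsilon^2}{27}\Big)\ge1-\frac{3\varepsilon^2}4>\frac{\sigma_d^2}{\sigma_{d+1}^2}.$$

For $d=3$, we have $D_3=845/864>0.978$, while $\sigma_3^2/\sigma_4^2=(3-8/\pi)/(4-9\pi/8)<0.974$. In both cases $u_{d+1}>u_d$ on $[0,\mu_d)$, which proves Equation 5.

In the two remaining cases we average over $s\in[0,x]$. The average of $t^j$ is $t_0^j/(2j+1)$, where $t_0=x^2/\mu_d^2\le1$.

*The case $d=2$.* Here $a=\pi^2/16<0.617$ and $\sigma_2/\sigma_3<0.973$. From $\sqrt{1-t}\le1-t/2-t^2/8$ we obtain

$$(u_3-u_2)/\sigma_3\ge0.027-0.1305\,t+0.12\,t^2.$$

The average of the right side is $0.027-0.0435\,t_0+0.024\,t_0^2$. This quadratic has negative discriminant, so it is positive.

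*The case $d=1$.* Here $a=4/\pi^2<0.41$. Since $\sqrt{1-z}\ge1-z/2-z^2/4$ on $[0,\frac12]$, the average of $u_2/\sigma_2$ is at least $1-a/6-a^2/20>0.923$. On the other hand, $u_1/\sigma_2=\sigma_1/\sigma_2<0.921$. ∎

#### 5.1.4 The Main Result

**Proof of Theorem 1** Admissibility means $1+c_1v_d\ge0$, so it passes from $d$ to $d+1$ by Lemma 5(b). By the definition of $g_d$,

$$\Delta_d=\int_{c_1}^{c_2}g_d(1+cv_d)\,dc>0.$$

Write $v=v_d$ and $w=v_{d+1}<v$. For $c\in[c_1,c_2]$, concavity of $g_d$ gives

$$g_d(1+cw)-g_d(1+cv)\ \ge\ -c\,(v-w)\,g_d'(1+cw)\ \ge\ -c\,(v-w)\,g_d'(1).$$

The second inequality holds for either sign of $c$, because $g_d'$ is nonincreasing. Lemma 6 now yields

$$\Delta_{d+1}-\Delta_d>\int_{c_1}^{c_2}\big(g_d(1+cw)-g_d(1+cv)\big)\,dc\ \ge\ \tfrac12\,g_d'(1)\,(v_d-v_{d+1})\,(c_1^2-c_2^2).\tag{6}$$

The right side is nonnegative when $c_1+c_2\le0$, which proves (a). Part (b) and the limit follow from Theorem 2 with $\tau=2$. ∎

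### 5.2 Proof of Theorem 2

Call a sequence of functions of $z$ *regular* if there are polynomials $P_0,P_1,\dots$ such that, for every $J$, it equals $\sum_{\nu<J}P_\nu(z)d^{-\nu/2}+O(d^{-J/2})$ uniformly for bounded $z$. An expansion to all orders will allow us to subtract consecutive dimensions.

#### 5.2.1 Moments Conditioned on the Norm

**Lemma 7** *Let $B_i=B(X_i,Y_i)$, where $B$ is a polynomial and $\mathrm EB_i=0$. Put $T=d^{-1/2}\sum_iB_i$ and $Z=(\|\mathbf Y\|^2-d)/\sqrt{\tau d}$. Then $\mathrm E(T^j\mid Z=z)$ is regular for every $j\ge0$, and*

$$\mathrm E(T\mid Z=z)=z\,\mathrm E(B_1Y_1^2)/\sqrt\tau+O(d^{-1/2}).$$

**Proof** Let $A=(Y_1^2-1)/\sqrt\tau$ and $\psi_a(t)=\mathrm E(B_1^ae^{itA})$. The density of $Y_1^2$ is $O(x^{-1/2})$ and integrable, so it belongs to $L^{3/2}$. By the Hausdorff–Young inequality, $\psi_0\in L^3$. Moreover, $|\psi_0(t)|\le e^{-t^2/4}$ near zero, and $|\psi_0|$ is bounded away from 1 outside each neighborhood of zero. Expanding $T^j$ gives

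$$\mathrm E(T^je^{itZ})=d^{-j/2}\sum_{\Pi}\frac{d!}{(d-|\Pi|)!}\,\psi_0(t/\sqrt d)^{d-|\Pi|}\prod_{I\in\Pi}\psi_{|I|}(t/\sqrt d),\tag{7}$$

where $\Pi$ runs over the partitions of $\{1,\dots,j\}$.

For large $d$ this function is integrable, and its inverse Fourier transform is $\mathrm E(T^j\mid Z=z)$ times the density of $Z$. The identity holds at every positive radius for the conditional law of Section 3, since the spherical integrals defining that law are continuous in the radius. To see the continuity, note that the density of $\mathcal F$ is bounded, each coordinate on the unit sphere has a bounded density for $d\ge3$, and dilations are continuous in $L^1$.

By the bounds on $\psi_0$, the range $|t|>d^{1/10}$ contributes less than any power of $1/d$ to the inversion integral. On $|t|\le d^{1/10}$, apply Taylor's theorem to $\log\psi_0$ and to the $\psi_a$. This writes Equation 7 as $e^{-t^2/2}$ times a finite series in $d^{-1/2}$ with polynomial coefficients in $t$. For any prescribed $J$, the remainder is at most $d^{-J/2}e^{-t^2/4}$ times a polynomial in $|t|$.

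No positive power of $d$ occurs in the series. Indeed, $\psi_1(0)=0$, so a partition with $a$ singletons and $a'$ larger blocks has order at most $d^{-j/2+a/2+a'}$, and $j\ge a+2a'$.

Termwise inversion therefore produces $\phi(z)$ times a regular sequence. For $j=0$ its leading term is $\phi(z)$, and division proves regularity. For $j=1$ the leading term of Equation 7 is $it\,\mathrm E(AB_1)e^{-t^2/2}$, whose inverse transform is $z\phi(z)\,\mathrm E(AB_1)$. ∎

#### 5.2.2 Expansion of the Gap

**Proof of Theorem 2** For even $J\ge2$ and all $x\ge-1$,

$$\Big|\sqrt{1+x}-\sum_{j<J}\tbinom{1/2}{j}x^j\Big|\le C_Jx^J.\tag{8}$$

First take $x=\|\mathbf X\|^2/d-1$. Its moments are polynomials in $1/d$, and $\mathrm Ex^J=O(d^{-J/2})$. The second, third and fourth moments are $\tau/d$, $\kappa/d^2$ and $3\tau^2/d^2+O(d^{-3})$, and all higher ones are $O(d^{-3})$. Thus $\mu_d/\sqrt d$ and $\sigma_d=(d-\mu_d^2)^{1/2}$ have expansions to all orders in $1/d$. With $\sigma=\sqrt\tau/2$, they begin

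$$\frac{\mu_d}{\sqrt d}=1-\frac\tau{8d}+\Big(\frac\kappa{16}-\frac{15\tau^2}{128}\Big)\frac1{d^2}+\cdots,\qquad 
\frac{\sigma_d}\sigma=1-\Big(\frac\kappa{4\tau}-\frac{7\tau}{16}\Big)\frac1d+\cdots.\tag{9}$$

Set $\lambda=\mu_d+c\sigma_d$ and $L=d+\lambda^2$. The corresponding value of $Z$ is $z=c+O(d^{-1/2})$, which is regular in $c$. Given $Z=z$, we have $\|\mathbf X-\mathbf Y\|^2=L+\sqrt d\,T$, where $B(x,y)=x^2-1-2xy$. Equation 8 and Lemma 7 give

$$M_d(\lambda)=\sqrt L\,\sum_{j<J}\tbinom{1/2}{j}\Big(\frac{\sqrt d}L\Big)^j\,\mathrm E(T^j\mid Z=z)+O(d^{(1-J)/2}).$$

Hence $M_d(\lambda)/\sqrt d$ is regular in $c$.

We now compute the first coefficients. The term $j=1$ vanishes, since $\mathrm E(T\mid\mathbf Y)=0$. The terms $j\ge4$ are $O(d^{-3/2})$. So is the term $j=3$: we have $\mathrm E(T^3\mid\mathbf Y)=d^{-3/2}\sum_iP(Y_i)$ for a fixed polynomial $P$, and the sum has conditional mean $O(d)$ by Lemma 7.

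Let $\equiv$ denote equality up to terms independent of $c$ and an error $O(d^{-3/2})$. For the term $j=0$, put $\eta=\lambda/\sqrt d-1=c\sigma_d/\sqrt d-\tau/(8d)+O(d^{-2})$. Then

$$\sqrt L=\sqrt{2d}\Big(1+\frac\eta2+\frac{\eta^2}8-\frac{\eta^3}{16}+O(\eta^4)\Big)
\equiv\frac1{\sqrt2}\Big(c\sigma_d+\frac{c^2\sigma^2}{4\sqrt d}-\frac{c\sigma\tau}{16d}-\frac{c^3\sigma^3}{8d}\Big).$$

For $j=2$ we have $\mathrm E(dT^2\mid\mathbf Y)=\tau d+4\|\mathbf Y\|^2-4m\sum_iY_i$. Lemma 7 gives $\mathrm E(\sum_iY_i\mid Z=z)=m(\lambda^2-d)/\tau+O(1)$. Since $\lambda^2-d=2c\sigma\sqrt d+O(1)$, this term equals

$$-\frac{(\tau+4)d+4(1-m^2/\tau)(\lambda^2-d)+O(1)}{8L^{3/2}}\equiv-\frac{c\sigma}{8\sqrt2\,d}\Big(1-\frac{3\tau}4-\frac{4m^2}\tau\Big).$$

Adding the two terms and using Equation 9,

$$M_d(\mu_d+c\sigma_d)\equiv\frac\sigma{\sqrt2}\Big(c+\frac{\sigma c^2}{4\sqrt d}-\frac{\beta c+\sigma^2c^3/8}d\Big).$$

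This proves Equation 1. By regularity, the error in Equation 1 has the form $\sum_{\nu=3}^7(Q_\nu(c_2)-Q_\nu(c_1))d^{-\nu/2}+O(d^{-4})$ with polynomials $Q_\nu$. Each coefficient here is $O(c_2-c_1)$. Subtracting the expansions at $d+1$ and $d$ proves Equation 2. ∎

### 5.3 Proof of Theorem 3

Fix $j\ge2$, and let $p_j$ be the probability that $\mathbf x_0$ is among the $k$ nearest neighbors of each of $\mathbf x_1,\dots,\mathbf x_j$. The $j$th factorial moment of $N_k$ is

$$F_j=n(n-1)\cdots(n-j+1)\,p_j.$$

We extend $p_j$ to real $d$ (Section 5.3.1), locate the configurations that contribute to it (Section 5.3.2), and compute its logarithmic derivative (Section 5.3.3). Limits are taken along an arbitrary sequence with $n\to\infty$ and $d/\log n\to\infty$. We write $r=\sqrt{2\log n}$, so that $r=o(\sqrt d)$, and use $|\cdot|$ for the Euclidean and Frobenius norms.

#### 5.3.1 Dimension as a Continuous Parameter

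Let $G$ be a $q\times q$ Wishart matrix with identity scale and $d>q-1$ degrees of freedom, not necessarily an integer. We use the following standard facts (Muirhead, 1982, Chapter 3). Principal blocks of $G$ are Wishart, and disjoint diagonal blocks are independent. For a unit vector $u$, $u^{\mathsf T}Gu\sim\chi^2_d$. Finally, $1/(G^{-1})_{aa}\sim\chi^2_{d-q+1}$.

On the set where $I+H/\sqrt d$ is positive definite, the matrix $H=(G-dI)/\sqrt d$ has density

$$w_q(H)=C_{q,d}\,\det(I+H/\sqrt d)^{(d-q-1)/2}e^{-\sqrt d\,\operatorname{tr}H/2},\qquad 
C_{q,d}=\frac{(d/(2e))^{qd/2}}{d^{q(q+1)/4}\,\Gamma_q(d/2)},$$

where $\Gamma_q$ is the multivariate Gamma function.

Call $1,\dots,j$ the *queries* and $0,j+1,\dots,n$ the *candidates*. Let $K$ be the Gram matrix of the queries, normalized as above. For a candidate $l$, let $H^l$ be the normalized Gram matrix of $(\mathbf x_l,\mathbf x_1,\dots,\mathbf x_j)$, whose lower right block is $K$. By rotation invariance the $H^l$ are conditionally i.i.d. given $K$, so the joint density is

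$$w_j(K)\prod_l\frac{w_{j+1}(H^l)}{w_j(K)}.\tag{10}$$

This is a probability density for every real $d>j$.

Write $H_{ab}$ for the entry belonging to points $a$ and $b$, and set

$$Z_a=H_{aa}/\sqrt2,\qquad W_{ab}=-H_{ab}\quad(a\ne b),\qquad U_{ib}=(Z_b+\sqrt2\,W_{ib})/\sqrt3.$$

For integer $d$, we have $\|\mathbf x_i-\mathbf x_b\|^2=2d+\sqrt d\,(H_{ii}+\sqrt6\,U_{ib})$. Thus $p_j=\mathrm P(\mathcal E)$, where $\mathcal E$ is the event that, for every query $i$, fewer than $k$ indices $b\notin\{0,i\}$ satisfy $U_{ib}<U_{i0}$. This defines $p_j$ for real $d$. The set $\mathcal E$ does not depend on $d$.

For a function $f$ on symmetric matrices of orders $j$ and $j+1$, put

$$T_f=f(H^0)+\sum_{l>j}\big(f(H^l)-f(K)\big).$$

We need two such functions: the trace, and $s(H)=d^{3/2}\,\partial_d\log w_q(H)$, where $q$ is the order of $H$.

**Lemma 8** *The following hold for large $n$ and $d$.*

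*(a) For every fixed $R$, uniformly on $|H|\le Rr$,*

$$\log w_q(H)=-\tfrac14\operatorname{tr}H^2+o(r^2),\qquad s(H)=-\tfrac1{12}\operatorname{tr}H^3+o(r^3).$$

*For a sufficiently large constant $R$, $\mathrm P(|H^l|>Rr)\le n^{-10}$.*

*(b) For $f\in\{\operatorname{tr},s\}$, the variables $f(K)$ and $f(H^l)$ are bounded in $L^2$ uniformly in $d$, and $\mathrm E(f(H^l)-f(K)\mid K)=0$.*

*(c) The function $p_j$ is locally absolutely continuous in $d$, and $p_j':=d^{-3/2}\,\mathrm E(1_{\mathcal E}T_s)$ is its derivative almost everywhere.*

*(d) $\mathrm E(1_{\mathcal E}T_{\operatorname{tr}})=0$.*

**Proof** (a) The expansion $\Gamma'(x)/\Gamma(x)=\log x-1/(2x)+O(x^{-2})$ gives $\partial_d\log C_{q,d}=O(d^{-2})$. In particular, $\log C_{q,d}$ is bounded for large $d$. Summing over the eigenvalues $x$ of $H/\sqrt d$, we have

$$\partial_d\log w_q(H)=\sum_x\Big(\frac{\log(1+x)}2-\frac x4-\frac x{4(1+x)}+\frac{(q+1)x}{4d(1+x)}\Big)+O(d^{-2}).\tag{11}$$

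The first three summands total $-x^3/12+O(x^4)$, which gives the expansion of $s$. That of $\log w_q$ follows by expanding the logarithm of the determinant. Chi-square tail bounds and polarization give

$$\mathrm P(|H|>t)\le C_1\exp\big(-C_2\min(t^2,t\sqrt d)\big)$$

with positive constants depending only on $q$. This proves the last claim.

(b) Equation 11 implies, on the whole support,

$$|s(H)|\le C_3(1+|H|^3)\big(1+\operatorname{tr}(I+H/\sqrt d)^{-1}\big).$$

Each fixed moment of either factor is bounded for large $d$, by the tail bound and the law of $(G^{-1})_{aa}$. This proves the $L^2$ bounds.

The conditional identity for the trace follows from independence of diagonal blocks. For $s$, differentiate $\int w_{j+1}(H^l)/w_j(K)=1$ in $d$ with $K$ fixed. Up to a smooth normalizing factor, the integrand is $e^{-\sqrt dH_{ll}/2}$ times the positive part of a Schur complement raised to the power $(d-j-2)/2$. For $d>j+4$ it is continuously differentiable in $d$. Locally uniformly in $d$, its derivative decays exponentially on the support, so differentiation under the integral is valid.

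(c) For almost every configuration, eigenvalue interlacing is strict, and the least eigenvalue of each $H^l$ is smaller than that of $K$. As $d$ decreases, the configuration can therefore leave the support only while $I+K/\sqrt d$ is still positive definite. Hence the density in Equation 10, extended by zero, is continuously differentiable in $d>j+4$. Its logarithmic derivative on the support is $d^{-3/2}T_s$. By (b), $\mathrm E|T_s|$ is locally bounded in $d$, and Fubini's theorem proves the claim.

(d) Return to the unnormalized Gram entries, and let $\Sigma$ be the sum of the $n+1$ distinct diagonal entries. The joint density is $e^{-\Sigma/2}$ times a homogeneous function on a cone, and $\mathcal E$ is invariant under positive scaling. In polar coordinates with radius $\Sigma$ the density factorizes, so $\Sigma$ is independent of $\mathcal E$. Finally, $T_{\operatorname{tr}}=(\Sigma-\mathrm E\Sigma)/\sqrt d$. ∎

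#### 5.3.2 The Position of a Shared Neighbor

Define $\mathcal E'\supseteq\mathcal E$ in the same way as $\mathcal E$, but disregarding candidate $n$. On $\mathcal E'\setminus\mathcal E$ this candidate is *pivotal*: it displaces $\mathbf x_0$ from some list.

Let $A$ and $B_1,\dots,B_j$ be the symmetric matrices of order $j+1$ with zero lower right $j\times j$ block and with first rows

$$\frac{\sqrt6}{j+2}\,(-j,1,\dots,1)\qquad\text{and}\qquad\frac{\sqrt6}3\,(-1,\mathbf e_i),$$

respectively, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^j$. Put $\theta=3j/(j+2)<3$.

**Lemma 9** *We have $p_j=n^{-\theta+o(1)}$. For every fixed $\delta>0$,*

$$\mathrm P\big(\mathcal E,\ |H^0/r-A|>\delta\big)=o(p_j),\qquad 
n\,\mathrm P\big(\mathcal E'\setminus\mathcal E,\ \min_i|H^n/r-B_i|>\delta\big)=o(p_j).$$

**Proof** Let $\zeta$ list, once each, the coordinates $Z_a$ and $W_{ab}$ that occur in $H^0$ or $H^n$. By Lemma 8(a), $\zeta/r$ has density $n^{-|y|^2+o(1)}$ at $y$, uniformly on bounded sets. The same formula holds for the coordinates of $H^0$ alone. It also holds for the remaining coordinates of one candidate given $K$, uniformly on $|K|\le Rr$. Each $U_{ib}$ is a linear functional of norm one in these coordinates.

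Consider the polyhedra

$$\mathcal P=\{U_{i0}\le-1\text{ for all queries }i\},\qquad \mathcal P_i=\mathcal P\cap\{U_{in}\le-1\}.$$

The point of $\mathcal P$ nearest the origin has $Z_0=-\sqrt3\,j/(j+2)$, $W_{i0}=-\sqrt6/(j+2)$, and all other coordinates zero. Indeed, it meets every constraint with equality and is a positive combination of the inward normals. It has squared norm $\theta$ and corresponds to $H^0=A$. The nearest point of $\mathcal P_i$ has in addition $Z_n=-1/\sqrt3$ and $W_{in}=-\sqrt{2/3}$. It has squared norm $\theta+1$ and corresponds to $H^n=B_i$.

*Lower bound.* Fix a small $\varepsilon>0$. Let $\Omega$ be the event that the coordinate vector of $H^0/r$ lies within $\varepsilon$ of that of $(1+2\varepsilon)A$. Then $\mathrm P(\Omega)\ge n^{-(1+2\varepsilon)^2\theta-o(1)}$. On $\Omega$ we have $U_{i0}\le-(1+\varepsilon)r$ and $U_{ii'}\ge-\varepsilon r$ for all queries $i\ne i'$. Thus $\mathcal E$ can fail only if $U_{il}\le-(1+\varepsilon)r$ for some query $i$ and candidate $l>j$. A union bound, treating the events $|H^l|>Rr$ separately, gives

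$$\mathrm P(\Omega\setminus\mathcal E)\le n^{1-(1+\varepsilon)^2+o(1)}\,\mathrm P(\Omega)+n^{-9}=o(\mathrm P(\Omega)).$$

Since $\varepsilon$ is arbitrary, $p_j\ge n^{-\theta-o(1)}$.

*Upper bounds.* Given $K$ with $|K|\le Rr$, the candidates $j<l<n$ independently satisfy $U_{il}<-(1-\varepsilon)r$ with probability at least $n^{-(1-\varepsilon)^2-o(1)}$. By a binomial tail bound, outside an event of probability $O(n^{-10})$ every query has at least $k$ such candidates and $|H^0|,|H^n|\le Rr$. Outside this event, $\mathcal E'$ forces $\zeta/r\in(1-\varepsilon)\mathcal P$. Likewise, $\mathcal E'\setminus\mathcal E$ forces $\zeta/r\in(1-\varepsilon)\mathcal P_i$ for some $i$, since it requires $U_{in}<U_{i0}$ for some $i$.

If $y^*$ is the point of a closed convex set $\mathcal C$ nearest the origin, then

$$|y|^2\ge(1-\varepsilon)^2|y^*|^2+|y-(1-\varepsilon)y^*|^2\qquad\text{for all }y\in(1-\varepsilon)\mathcal C.$$

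Integrating the density and letting $\varepsilon\to0$ gives $p_j\le n^{-\theta+o(1)}$. For $\varepsilon$ small in terms of $\delta$, the same inequality shows that the two events in the statement have probabilities at most $n^{-\theta-\eta}$ and $n^{-\theta-1-\eta}$, for some $\eta>0$. ∎

#### 5.3.3 Differentiating the Moments

Lemma 9 gives probabilities only up to factors $n^{o(1)}$, while the derivative depends on the precise number of pivotal candidates. The scaling identity in Lemma 8(d) supplies that number.

**Lemma 10** *We have*

$$\frac{p_j'}{p_j}=(\gamma_j+o(1))\Big(\frac{\log n}d\Big)^{3/2},\qquad \gamma_j=\frac{2\sqrt3\,j(j-1)(5j+16)}{9(j+2)^3}.$$

**Proof** Let $f\in\{\operatorname{tr},s\}$. Given $K$, the event $\mathcal E'$ is independent of $H^n$. Lemma 8(b) therefore gives $\mathrm E\big(1_{\mathcal E'}(f(H^n)-f(K))\big)=0$, and by symmetry

$$\mathrm E(1_{\mathcal E}T_f)=\mathrm E\big(1_{\mathcal E}f(H^0)\big)-(n-j)\,\mathrm E\big(1_{\mathcal E'\setminus\mathcal E}\,(f(H^n)-f(K))\big).$$

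For $f=\operatorname{tr}$, set $a=1$ and $f_\infty=\operatorname{tr}$. For $f=s$, set $a=3$ and $f_\infty(H)=-\operatorname{tr}H^3/12$. In both cases $f(rH)/r^a\to f_\infty(H)$ uniformly on bounded sets, and $f_\infty(B_i)$ does not depend on $i$.

By the Cauchy–Schwarz inequality and Lemma 8, the event $\max(|H^0|,|H^n|)>Rr$ contributes $O(n\cdot n^{-5})=o(p_j)$ to the right side. Elsewhere the integrands are $O(r^a)$. By Lemma 9, we may restrict the first expectation to $H^0/r$ near $A$, and the second to $H^n/r$ near some $B_i$, at a cost of $o(p_jr^a)$. In the second case $K/r$ is near zero. With $\rho=(n-j)\,\mathrm P(\mathcal E'\setminus\mathcal E)/p_j$, we obtain

$$\frac{\mathrm E(1_{\mathcal E}T_f)}{p_j\,r^a}=f_\infty(A)+o(1)-\rho\,\big(f_\infty(B_1)+o(1)\big).\tag{12}$$

First take $f=\operatorname{tr}$. The left side vanishes by Lemma 8(d). Since $\operatorname{tr}A=-\sqrt6\,j/(j+2)$ and $\operatorname{tr}B_1=-\sqrt6/3$, it follows that $\rho\to\theta$.

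Now take $f=s$. We have $\operatorname{tr}A^3=-6\sqrt6\,j^2(j+3)/(j+2)^3$ and $\operatorname{tr}B_1^3=-8\sqrt6/9$. Equation 12 gives

$$\frac{d^{3/2}\,p_j'}{r^3\,p_j}\to\frac{\sqrt6\,j}{2(j+2)}\Big(\frac{j(j+3)}{(j+2)^2}-\frac49\Big).$$

Substituting $r^3=2\sqrt2\,(\log n)^{3/2}$ completes the proof. ∎

**Proof of Theorem 3** In terms of factorial moments,

$$V_{n,k}=F_2+k-k^2,\qquad \mathrm E(N_k-k)^3=F_3+3(1-k)F_2+k-3k^2+2k^3.$$

These formulas extend both quantities to real $d$. Lemma 9 gives $F_2=n^{1/2+o(1)}$ and $F_3=n^{6/5+o(1)}$, so both quantities are eventually positive and dominated by their first terms. By Lemma 10, the logarithmic derivatives of $V_{n,k}$ and $S_{n,k}$ are asymptotic to $(\log n/d)^{3/2}$ times, respectively,

$$\gamma_2=\frac{13\sqrt3}{72}\qquad\text{and}\qquad\gamma_3-\frac32\gamma_2=\sqrt3\Big(\frac{124}{375}-\frac{13}{48}\Big)=\frac{359\sqrt3}{6000}.$$

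The estimates hold along every sequence of real dimensions with $d/\log n\to\infty$, so they are uniform on $[d,d+1]$. Integrating over this interval proves Equation 3.

If no constants $n_0$ and $C$ as in the theorem existed, then for every $i$ there would be a counterexample with $n_i\ge i$ and $d_i\ge i\log n_i$. This sequence would contradict Equation 3. ∎

### 5.4 Discussion

Equation 6 gives an explicit link between distance concentration and centrality. The decrease $v_d-v_{d+1}$ in the relative spread of the norm enters directly as a lower bound on the growth of the gap. Lemma 9 in turn links centrality to $k$-occurrences. A neighbor shared by $j$ given points typically has a squared norm about $\frac{j}{j+2}\sqrt{6\log n}$ standard deviations below its mean.

The absence of a threshold in Theorem 1(a) does not extend to all distributions covered by Theorem 2. For uniform coordinates, $m=0$, $\tau=4/5$ and $\kappa=16/35$, so $\beta=-3/28$, compared with $3/16$ for normal data. Given a large $d$, use the offsets $c_1=-1/d$ and $c_2=0$ in both dimensions $d$ and $d+1$. Equation 2 then gives

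$$\Delta_{d+1}-\Delta_d=\beta\sqrt{\tau/8}\;d^{-3}+O(d^{-7/2})<0.$$

For uniform data, the gap thus increases eventually for each fixed pair $c_1<c_2\le0$, but no single threshold serves all pairs.

The conclusion of Theorem 3 depends on which standardized moment is used. The same proof shows that the standardized moment of order $j$ has logarithmic derivative $(\gamma_j-j\gamma_2/2+o(1))(\log n/d)^{3/2}$. The coefficient is positive for $3\le j\le7$ and negative for $j=8$. Note also that Theorem 3 concerns the distribution of $N_k$, and makes no claim about the empirical skewness of an individual sample.

## 6. Conclusion

For normal data, the centrality gap increases in every admissible dimension exactly when $c_1+c_2\le0$. Away from the boundary $c_1+c_2=0$, the same criterion decides eventual growth for all coordinate distributions with a bounded density and finite moments. For large normal samples, the skewness of $k$-occurrences increases at every step beyond logarithmic dimension.

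The constants $n_0$ and $C$ in Theorem 3 are not explicit. We have not determined whether the skewness is also monotone for small samples, for $d<C\log n$, or for non-normal coordinates.
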